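# ジョグ挿入を許す1次元コンパクション：単層格子レイアウトの配線長最小化

Claude

*Autonomous unpublished manuscript*

単層の格子レイアウトを水平方向に詰めるとき、縦配線のどの行にもジョグを挿入できるものとして、重み付き総配線長を最小にする問題を扱う。配線ピッチは一様とし、モジュール、端子、分岐点および配線の折り返しの高さは変えない。大きさ $n$ の入力を、枝数 $O(n\log n)$ の最小費用流問題に $O(n\log^2 n)$ 時間で帰着する。数値が $n$ の多項式で抑えられる整数ならば、最適な配置が $n^{1+o(1)}$ 時間で求まる。

# One-Dimensional Compaction with Jog Insertion: Minimum Wire Length for Single-Layer Grid Layouts in Almost Linear Time

We minimize the weighted wire length of a single-layer grid layout under horizontal compaction, when a jog may be inserted in any row of any vertical wire. The pitch is uniform, and modules, terminals, branch points and U-turns of wires keep their heights. A layout of size $n$ is reduced in $O(n\log^2 n)$ time to one minimum-cost flow problem with $O(n\log n)$ arcs. For polynomially bounded integer data, an optimum placement is thus found deterministically in $n^{1+o(1)}$ time, although every optimum layout may have $\Omega(n^2)$ jogs. We also describe all feasible placements by $O(n\log n)$ difference constraints with auxiliary variables. Under the same assumptions, several coupled layers can be compacted in almost linear time if jogs are free of charge, and in almost quadratic time if their length is charged.

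## 1. Introduction

A VLSI layout is given on the integer grid, and its parts may be moved horizontally. We study the following problem:

$$
\begin{aligned}
&\min\ \sum_{s} w_s\sum_{y}|x_{s,y}-x_{s,y-1}|+\sum_{e=uv} w_e\,(x_v-x_u)\\
&\text{s.t. the objects in each row keep their order and stay at least 1 apart,}\\
&\qquad l_e\le x_v-x_u\le h_e\ \text{ for each horizontal segment } e=uv.
\end{aligned}\tag{P}
$$

Here $x_v$ is the abscissa of a node $v$, such as a terminal or a corner of a module. A vertical wire $s$ stays attached to its two end nodes, and $x_{s,y}$ is its abscissa between rows $y$ and $y+1$. It has a *jog* in row $y$ if $x_{s,y}\ne x_{s,y-1}$. Rigid modules, and a bound or a price on the width of the layout, can all be expressed in (P). The exact definition is in Section 2.

Imai [8] minimized $\sum_i|x_i-a_i|$ subject to $x_1\le\cdots\le x_n$ in $O(n\log n)$ time. For integer $a_i$ this is a case of (P): one row of modules is wired across a tall channel to fixed terminals at $a_i+iD$, where $D$ is large and module $i$ occupies $[x_i+iD,\ x_i+(i+1)D-1]$. He proposed that jog removal in compaction [14] be formulated similarly, so that algorithms for planar linear programs would apply.

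The obstacle is the size of that program. If the possible jogs are specified in advance, wire length is minimized by a well-known flow computation [6]. Jünger, Mutzel and Spisla [9] extend this method to new bends, with a network that grows with the number of permitted bend positions. If all positions are permitted, this number is not bounded in terms of the input size $n$. No choice of positions can bring it below $\Omega(n^2)$ in the worst case, as an example in Section 3 shows.

For minimizing the width alone, Maley [12] replaced the wires by constraints between the other objects. His algorithm was accelerated in [3,7,13], but the worst-case bounds remain at least quadratic. These papers use a homotopic model, in which U-turns of wires may also slide vertically. Here all motion is horizontal. To our knowledge, no subquadratic algorithm for general layouts was known in either model, for wire length or for width.

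We prove the following for grid layouts with uniform pitch in which every node keeps its row. The times are deterministic and assume polynomially bounded integer data.

- For one layer, optimum node positions for (P) are found in $n^{1+o(1)}$ time. The $J$ jogs of the resulting layout are listed in $O(J\log n)$ further time (Theorem 4.1).
- For any number of layers, coupled by $m$ constraints or costs on differences of node positions, the problem is solved in $(n^2+m)^{1+o(1)}$ time (Theorem 5.1).
- If jogs are permitted but not charged, optimum node positions for any number of layers are found in $(n+m)^{1+o(1)}$ time. This covers minimum width and minimum total displacement (Theorem 5.2).

We regard free space as a fluid that rises through the layout. A jog is a place where the fluid crosses a wire, and the spacing rule lets it cross at most one wire per row. At full speed it follows diagonals of the kind known from river routing [11]. We show that $O(n\log n)$ diagonal and vertical pieces carry an optimum flow. The device of projecting each point onto $O(\log n)$ dividing lines comes from rectilinear shortest paths [5,10]. In our setting the diagonals are displaced wherever a wire begins or ends, and they must be traced without visiting the wires that they cross.

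## 2. Preliminaries

*Row* $y$ is the horizontal line at integer height $y$, and *strip* $y$ is the region between rows $y$ and $y+1$. A *layout* consists of *nodes*, which are grid points, and edges of two kinds.

- A *link* $e=uv$ is a horizontal segment from a node $u$ to a node $v$ on its right. It has an integer weight $w_e\ge0$ and integer bounds $1\le l_e\le h_e\le\infty$.
- A *strand* $s$ is a simple grid path between two nodes that never descends and whose first and last steps are vertical. It is either *flexible*, with an integer weight $w_s\ge1$, or *rigid*.

Edges meet other edges and nodes only at their ends. The size $n$ is the number of nodes plus the number of corners of strands. Let $U$ bound the absolute values of all finite input numbers. Arithmetic on integers of the order of the input word length takes unit time.

A module is drawn with rigid strands and links having $l_e=h_e$. A wire is divided into strands and links at its terminals, branch points and U-turns, that is, local extrema of height. Its other horizontal segments lie inside strands, so they can be moved or removed.

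We assume that the outer boundary is a rectangular *frame*, whose sides consist of rigid strands and whose top and bottom consist of links. Adding a frame with unbounded links of weight 0 does not change the problem. A weight or a bound on its bottom link controls the width.

A strand $s$ has one vertical *unit edge* $(s,y)$ in each strip $y$ that it meets. It *passes* the rows strictly between its ends. The *items* of a row are its nodes and the strands passing it, in their left-to-right order in the input. A *slot* is a pair of consecutive items. It is *plain* if both items are strands, and *special* otherwise. There are $O(n)$ special slots. Each link fills one of them, and we identify it with that slot.

A *solution* assigns integers $x_v$ to the nodes and $x_{s,y}$ to the unit edges. In row $y$, a node $v$ occupies the point $x_v$, and a passing strand occupies the interval between $x_{s,y-1}$ and $x_{s,y}$. The constraints of (P) are as follows.

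- In every slot, the right item begins at least 1 to the right of the end of the left item.
- The length of each link lies within its bounds.
- The first and last unit edges of a strand have the abscissae of its lower and upper nodes, respectively.
- A rigid strand has no jog.

The first sum in (P) runs over the flexible strands and the rows that they pass.

We number the strands $1,\dots,N$ so that the numbers increase from left to right in every strip. To do this, sweep the input upward. When a strand begins, put it into a list immediately after its left neighbor, or at the head if it has none. The final list gives the numbering. The same sweep finds the special slots and the strands next to them, in $O(n\log n)$ time in all.

The strands cut each strip into *gaps*, two of which are unbounded. A gap with left strand $a$ and right strand $b$ is said to be *on line* $j$ if $a\le j<b$. For the unbounded gaps we take $a=0$ or $b=N+1$.

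Suppose that $s$ passes row $y$. The *right crossing* of $s$ in this row is an arc from the gap left of $s$ in strip $y-1$ to the gap right of $s$ in strip $y$. The *left crossing* is its mirror image. At most one right crossing enters a gap, and at most one leaves it. The right crossings therefore partition the gaps into paths, which we call *right rays*. *Left rays* are defined likewise. The numbers of the strands crossed by a ray are strictly monotone. Hence a ray has at most $N$ crossings, and at most one gap on each line.

**Lemma 2.1.** Suppose that $k=n^{O(1)}$ gaps are given, each by its strip and its bounding strands.

(a) Let a strip be specified for each given gap. In $O((n+k)\log n)$ time we can find where the two rays through each gap meet its specified strip, if they do.

(b) Let $i$ and $j$ be such that each given gap is on some line between $i$ and $j$, inclusive. In $O((|j-i|+k)\log n)$ time we can find the strip in which each of these rays meets line $j$, if it does. We also obtain the total weight of the flexible strands, and the number of rigid strands, crossed on the way.

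Proof: By horizontal and vertical reflection, it suffices to follow right rays upward. We sweep the strips and keep the strands of the current strip in a balanced tree, with *indices* $1,2,\dots$ from the left. Each given gap releases a *particle*. The index of a particle is that of the strand which it is about to cross. We go from strip $y-1$ to strip $y$ in three steps.

1. For each strand ending in row $y$, remove the particles with its index, since their rays end. Decrease the larger particle indices by 1, and delete the strand.
2. Insert each strand beginning in row $y$. If it receives index $r$, increase all particle indices that are at least $r$ by 1.
3. Increase every particle index by 1.

The particles are stored in a second balanced tree, under the key "index minus the number of the current strip". Step 3 changes no key, so nothing is done in a row where no strand begins or ends. Steps 1 and 2 add a constant to a range of keys and preserve their order. With offsets stored in the tree, they take $O(\log n)$ time for each strand and each removed particle.

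A particle *retires* when its index exceeds the number of strands in the tree. Before each event we retire such particles, largest key first, and compute the strip of retirement from the key. Reading the index of each particle in its specified strip proves (a).

For (b), let $i\le j$ and discard the gaps already on line $j$. Run the sweep with the strands $i+1,\dots,j$ only. A particle now retires exactly when it reaches line $j$. Give it a tag, initially the total weight of the strands whose index is at least its own. Whenever a strand is inserted or deleted to the right of the particle's strand, add or subtract that weight. These are again range updates. The tag always equals the weight already crossed plus the weight still ahead, so it is correct at retirement. Rigid strands are counted with a second tag. $\square$

Consider a network with $O(k)$ arcs and integer data bounded by a polynomial in $k$ and $U$. Let $F(k)$ be the time needed to find an integral minimum-cost flow with integral optimum potentials, or to detect infeasibility. For $U=k^{O(1)}$ we have $F(k)=k^{1+o(1)}$ deterministically [2,4]. A recent preprint [15, Theorem 2.1] gives expected time $k\log^{O(1)}(kU)$.

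The same time suffices to minimize a sum of $O(k)$ terms $w|x_p-x_q-d|$, with $w\ge0$, under $O(k)$ difference constraints $x_p-x_q\ge d$. This problem is the dual of a minimum-cost flow problem [1].

## 3. Flow Algorithm

We first write (P) as a flow problem on a large network $G$, in the manner of [6,9]. The vertices of $G$ are the bounded gaps and one outer vertex $o$. There are two kinds of arcs.

- Each slot is an arc from the gap below it to the gap above it. The slots of the bottom row leave $o$, and those of the top row enter $o$. A link $e$ has cost $w_e$ and flow bounds $[l_e-1,h_e-1]$. Any other slot has cost 0 and bounds $[0,\infty)$.
- Each crossing of a flexible strand $s$ is an arc with cost $w_s$ and bounds $[0,\infty)$.

At every vertex, outflow minus inflow must equal the number of entering slots minus the number of leaving slots. Every arc belongs to one row, and lies either to the left or to the right of each node in that row. Put $C=\sum_e w_e$.

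**Lemma 3.1.** Every solution of (P) with cost $c+C$ gives a feasible integral flow with cost $c$. Every feasible integral flow with cost $c$ gives a solution with cost at most $c+C$, whose jogs occur only at crossings with positive flow. In both directions, if $x_0$ is the abscissa of the left side of the frame, every node $v$ satisfies

$$
x_v=x_0+(\text{number of slots left of }v)+(\text{flow on the arcs left of }v),\tag{1}
$$

where only the row of $v$ is counted.

Proof: Given a solution, let the flow on a slot be its length minus 1. If $x_{s,y}<x_{s,y-1}$, put the difference on the right crossing of $s$ in row $y$. If $x_{s,y}>x_{s,y-1}$, put the difference on the left crossing. The floor of a gap is then divided into its entering slots and the jogs of its entering crossings. Its ceiling is divided in the same way among the leaving arcs. The floor and the ceiling have equal length, which is the balance condition. The same holds at $o$, and the claims on the cost and on (1) are immediate.

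Conversely, let a feasible integral flow be given. If both crossings of $s$ in some row carry flow, subtract the smaller amount from both, and add it to the two slots beside $s$. These slots are not links. The flow stays feasible, its cost decreases, and the right-hand side of (1) does not change.

Now lay out each row from the left, starting at $x_0$. Give each slot a length equal to its flow plus 1. Give each passing strand a jog with the length and direction indicated by its crossings. By the balance condition, each gap receives the same width from the row below and from the row above. Hence the two ends of every unit edge have the same abscissa, and we have a solution. $\square$

Thus (P) can be solved by one flow computation on $G$. However, $G$ has a vertex for almost every unit edge.

As an example, take $k$ straight parallel strands of weight 1 in a frame of width $k+3$. Attach $k$ teeth, which are links of fixed length 1, alternately to the left and right sides. Leave $k$ rows between consecutive teeth, and let all the strands extend below the first tooth and above the last. Give the bottom link of the frame weight $k^2$, and the other links weight 0.

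The least possible width is $k+2$. At that width, the strands must lie at $2,\dots,k+1$ beside a left tooth and at $1,\dots,k$ beside a right tooth. This can be achieved. The single unit of free space travels along a ray from each tooth to the next, at a total cost of $k(k-1)<k^2$. Hence every optimum layout has at least $k(k-1)$ jogs, although $n=O(k)$. Yet all these jogs lie on only $k-1$ rays.

## 4. Improved Algorithm

We now replace $G$ by a small network, in which a long piece of a ray is a single arc.

Call a gap *critical* if a special slot enters or leaves it. There are $O(n)$ critical gaps. Any other bounded gap has exactly one entering and one leaving slot, and both are plain. Its two strands therefore pass both adjacent rows, and its inflow equals its outflow.

Let $B$ be a balanced binary search tree on $\{0,1,\dots,N\}$. A vertex of $B$ counts as its own ancestor. We *mark* all critical gaps and construct a network $H$ with the following arcs.

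(H1) Every special slot is kept, with its cost and bounds.

(H2) Let $t$ be a critical gap with strands $a<b$, and let $j$ be an ancestor of $a$ or of $b-1$ in $B$. Suppose that a ray through $t$ has a gap $g\ne t$ on line $j$, and crosses no rigid strand between $t$ and $g$. Then we mark $g$, and represent that piece of the ray by one arc.

(H3) From each marked gap whose leaving slot is plain, we follow plain slots up to the next marked gap. We represent this path by one arc.

An arc of type (H2) or (H3) has the direction and cost of its path, and unbounded capacity. The vertices of $H$ are $o$ and the marked gaps, with the same required net outflows as in $G$. Thus $H$ has $O(n\log n)$ arcs. Every feasible flow in $H$ expands to a feasible flow in $G$ of the same cost.

For the converse, call two paths of $G$ that contain no link *equivalent* if they have the same ends and pass every node on the same side.

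**Lemma 4.1.** Let $P$ be a path of $G$ between two critical gaps that contains no link. Then some path of $H$ expands to a path that contains no link, is equivalent to $P$, and costs no more than $P$.

Proof: We use induction on the number of arcs, which is the same for equivalent paths. A single special slot belongs to $H$, so we exclude this case.

Consider all paths without links that are equivalent to $P$ and cost no more. If one of them has a critical gap in its interior, we split it there and apply induction. So assume that none has, and let $P$ be a cheapest one. Every slot on any of these paths is then plain.

Write a path as a word in the letters $\mathsf R$ (right crossing), $\mathsf L$ (left crossing) and $\mathsf S$ (slot). Suppose that a flexible strand $s$ passes rows $y$ and $y+1$. The following two paths have the same ends and the same cost:

- cross $s$ to the right in row $y$, then take the slot immediately right of $s$;
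- take the slot immediately left of $s$ in row $y$, then cross $s$ to the right.

They contain no link, and no node lies between them. Both strands of an interior gap pass both adjacent rows, so this exchange applies to every occurrence of $\mathsf{RS}$ or $\mathsf{SR}$. The result is again one of the paths under consideration. Thus $\mathsf R$ commutes with $\mathsf S$, and by symmetry so does $\mathsf L$.

An occurrence of $\mathsf{RL}$ or $\mathsf{LR}$ crosses one strand twice in consecutive rows. Taking the two slots beside that strand instead gives a cheaper equivalent path. By commutation, $P$ therefore cannot contain both $\mathsf R$ and $\mathsf L$. If it contains neither, it is a chain of arcs of type (H3).

By symmetry, assume that $P$ has $k\ge1$ letters $\mathsf R$ and $r$ letters $\mathsf S$, and runs from $p$ to $q$. The sequence $s_1,\dots,s_k$ of crossed strands does not depend on the arrangement of the letters. The arrangement $\mathsf R^k\mathsf S^r$ shows that $s_1<\cdots<s_k$ and that $s_1$ is the right strand of $p$. The arrangement $\mathsf S^r\mathsf R^k$ shows that $s_k$ is the left strand of $q$.

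Let $j$ be the lowest common ancestor of $s_1-1$ and $s_k$ in $B$, so that $s_1-1\le j\le s_k$. Let $i$ be the number of crossed strands that are at most $j$, and take the arrangement

$$
\mathsf R^{i}\,\mathsf S^{r}\,\mathsf R^{k-i}.
$$

All gaps of the middle part have the same two strands. The left one is $s_i$ if $i>0$, and is less than $s_1$ otherwise. The right one is $s_{i+1}$ if $i<k$, and is greater than $s_k$ otherwise. Hence these gaps are on line $j$. The first part is therefore empty or an arc of type (H2) made for $p$. Likewise, the last part is empty or such an arc made for $q$. The middle part joins two marked gaps by plain slots, so it is a chain of arcs of type (H3). $\square$

**Lemma 4.2.** For every feasible integral flow in $G$, there is a feasible integral flow in $H$ of no greater cost whose expansion gives the same node positions in (1).

Proof: Keep the flow on the special slots. The other arcs all go upward, and their flow is conserved at every gap that is not critical. This flow therefore decomposes into paths between critical gaps, with integral amounts. Replace each path by Lemma 4.1. No link is affected, so all bounds still hold. By equivalence, the flow passing to the left of each node is unchanged. $\square$

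The algorithm constructs $H$ and finds a minimum-cost flow in it. By Lemmas 3.1 and 4.2, this flow exists exactly when (P) is feasible, and it then determines an optimum solution. It remains to bound the time.

*Construction of $H$.* Consider a vertex $j$ of $B$, whose subtree is an interval $[i,i']$. The critical gaps that use $j$ in (H2) are on lines in $[i,j]$ or in $[j,i']$. Two applications of Lemma 2.1(b) give the strips and costs for all their arcs. The intervals at one depth of $B$ are disjoint, and each critical gap occurs at most twice at that depth. The total time is thus $O(n\log^2 n)$.

One more sweep finds the left strand of each marked gap from its line and strip. Sorting the marked gaps by left strand and then by strip removes duplicates. It also gives the arcs of type (H3), because a plain slot does not change the left strand.

*The flow computation.* The costs are nonnegative and at most $O(nU)$. The required net outflows and the lower bounds have total absolute value $O(nU)$, so infinite capacities may be replaced by $O(nU)$. This step takes $F(n\log n)$ time.

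*Positions of the nodes.* We evaluate (1) in one upward sweep, without expanding the flow. The special slots of a row are handled by prefix sums. The arcs of type (H3) that pass the current row are kept in a balanced tree, ordered by left strand, with subtree sums of their flow.

Each arc of type (H2) becomes a particle as in Lemma 2.1. The particle carries the flow of the arc, and is removed where the arc ends. Right and left rays use separate trees. Between Steps 1 and 2, the strand tree holds exactly the strands passing the current row, and each particle has the index of the strand it is crossing. The flow on the crossings left of a node is therefore a prefix sum in each particle tree. The whole sweep takes $O(n\log^2 n)$ time.

*The jogs.* In the same sweep, merge the particles of a tree that have equal keys, adding their flows, and drop those with flow 0. When an arc ends, subtract its flow. As long as some particle is present, visit every row and report each crossing.

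The expanded flow is optimum in $G$. By the proof of Lemma 3.1, it never uses both crossings of a strand in one row. Hence each report is a distinct jog, and it takes $O(\log n)$ time. All jogs lie on the $O(n)$ rays through critical gaps, so there are $O(n^2)$ of them.

**Theorem 4.1.** For a single-layer grid layout of size $n$, as defined in Section 2, we can decide whether (P) is feasible, and find its optimum value and optimum node positions, in $O(n\log^2 n)+F(n\log n)$ time. This is $n^{1+o(1)}$ deterministic time if $U=n^{O(1)}$. The resulting optimum layout has $J=O(n^2)$ jogs, which can be listed in $O(J\log n)$ further time. $\square$

## 5. Several Layers

Now let several layouts of total size $n$ be given, one for each layer. We are also given $m$ *coupling terms* with integer data bounded by $U$. Each is a constraint $x_v-x_u\ge d$ or a cost $w|x_v-x_u-d|$ with $w\ge0$, where $u$ and $v$ are nodes of any layers. Such terms express vias, modules that occupy several layers, and displacements from target positions. Problem (Q) is to minimize the sum of all costs subject to all constraints.

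By Lemmas 3.1 and 4.2, any solution in one layer can be changed so that its jogs lie on rays through critical gaps. The cost does not increase and no node moves, so the coupling terms are unaffected. A ray has at most $N$ crossings. Lemma 2.1(a) therefore lists the $O(n^2)$ candidate jogs in $O(n^2\log n)$ time.

Cut the flexible strands at these candidates, and use one variable for each straight piece. The plain slots form $O(n)$ vertical runs, each between two fixed strands. Along a run, the constraints change only at a candidate jog of one of the two strands. Each candidate touches at most two runs. Hence only $O(n^2)$ distinct difference constraints remain, and we obtain the following.

**Theorem 5.1.** Problem (Q), for grid layouts of total size $n$ with $m$ coupling terms, can be solved in $O(n^2\log n)+F(n^2+m)$ time. $\square$

If jogs are not charged, we only need to know which node positions are feasible. We describe these by a construction like that of Section 4, with strips in the role of the lines.

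**Lemma 5.1.** For a grid layout of size $n$, we can construct in $O(n\log^2 n)$ time a system of $O(n\log n)$ difference constraints with the following property. Integer node positions extend to a solution of (P) if and only if they extend to an integer solution of the system.

Proof: Identify the variables of all unit edges of a rigid strand with the variable of its lower node. Call a unit edge *essential* if it is the first or last of its strand, or if it occurs in the constraints of a special slot. There are $O(n)$ essential edges. If $(s,y)$ is not essential, then $s$ passes rows $y$ and $y+1$, and all slots beside $s$ in these rows are plain.

For a gap $g$, let $x(g)$ be the variable of the unit edge on its left, when there is one. Suppose that a crossing of $s$ joins a gap $g$ left of $s$ and a gap $g'$ right of $s$. Then (P) implies $x(g')\ge x(g)+1$, since the two unit edges belong to different items of one row. These inequalities add up along a ray. Here we allow rays to cross rigid strands.

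Let $B'$ be a balanced search tree on the strips that contain essential edges. Mark every essential edge, and the nearest unit edges of rigid strands on both sides of it in its strip. The system has three groups of constraints.

(C1) Keep the link bounds, the conditions at the ends of strands, and the constraints of the special slots.

(C2) Let $g$ be the gap on the right of an essential edge, and let $j$ be an ancestor of its strip in $B'$. For each ray through $g$, take its gap $g'$ in strip $j$. If $g'$ exists and has a unit edge on its left, mark that edge. Add the inequality between $x(g)$ and $x(g')$ obtained by summing along the ray.

(C3) For consecutive marked edges of one strip, require their distance to be at least the difference of their indices.

All these constraints follow from (P). The size bound is clear, and the time bound follows from Lemma 2.1(a) and one more sweep.

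Conversely, take an integer solution of the system. Keep its values on the nodes, the essential edges and the edges of rigid strands, and call these edges *fixed*. The remaining unit edges occur only in constraints of plain slots. Regard each constraint $x_{e'}\ge x_e+1$ of a plain slot as an arc from the unit edge $e$ to the unit edge $e'$. This graph is acyclic, since strand numbers increase along arcs. Every edge that is not fixed has an entering arc.

In topological order, give each such edge the least value allowed by its entering arcs. This yields a solution of (P), provided that

$$
x_{e_k}-x_{e_0}\ge k\quad\text{for every path } e_0,\dots,e_k \text{ with fixed ends.}\tag{2}
$$

We prove (2) by induction on $k$. If an interior edge is fixed, we split the path, so assume that none is.

The strips of consecutive edges on the path differ by at most 1. A *move* shifts one edge that is not essential up or down its strand by one strip, subject to keeping this property. The result is again a path. Indeed, suppose that $(s,y)$ moves to $(s,y+1)$. Its neighbors on the path lie in strip $y$ or $y+1$, and the plain slots beside $s$ in row $y+1$ supply the new arcs. A downward move is symmetric. If an end moves, it lies on a rigid strand, so its value is unchanged.

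If some sequence of moves makes an interior edge essential, we split the path and use induction. Otherwise, choose a reachable path with as many essential ends as possible. From this path, no further edge can become essential.

We can then reach every sequence of strips that has steps of size at most 1 and agrees with the present sequence at the essential ends. To do so, repeatedly raise a lowest edge among those below their targets. This is a legal move, because a lower neighbor would also be below its target. Then lower the edges above their targets in the same way. There are three cases.

- *No end is essential.* The path could then be raised without limit, which is impossible.
- *Exactly one end is essential.* Move the whole path into the strip of that end. It now runs through consecutive flexible strands between an essential edge and the nearest rigid strand. Both ends are marked, so (C3) gives (2).
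- *Both ends are essential.* Let $j$ be the lowest common ancestor of their strips in $B'$. Make the path go diagonally to strip $j$, continue within that strip, and then go diagonally to its end. Along each diagonal part, the gaps on the right of the edges follow a ray. Hence (C2) applies to the diagonal parts and (C3) to the middle part, and their sum is (2). $\square$

We take the union of these systems over all layers, add the link costs and the coupling terms, and solve one dual flow problem.

**Theorem 5.2.** Suppose that the jog costs $w_s|x_{s,y}-x_{s,y-1}|$ are omitted from the objective of (Q). For grid layouts of total size $n$ with $m$ coupling terms, we can then decide feasibility and find optimum node positions in $O(n\log^2 n)+F(n\log n+m)$ time. This is $(n+m)^{1+o(1)}$ deterministic time if $U=n^{O(1)}$. $\square$

## 6. Concluding Remarks

For a single-layer grid layout, permitting jogs everywhere enlarges the flow problem of wire-length minimization by only a logarithmic factor. The small network $H$ need not be planar. Planarity is used to obtain the flow formulation, and is then given up so that each long row of jogs becomes one arc.

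Several questions remain. We do not know whether Theorem 5.1 can be made subquadratic, since the coupling terms destroy the flow of free space on which Section 4 depends. We have not treated wires of different widths, or the vertical sliding of U-turns allowed in [3,7,12,13]. Finally, (P) charges the length of the jogs and not their number. Counting them turns $G$ into a fixed-charge network, to which Lemma 4.2 does not apply.
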